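# High Dimensional Robust Estimation of Sparse Covariance and Precision Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation, in operator norm, of a $d\times d$ Gaussian covariance or precision matrix with at most $k$ nonzero entries per row, when an $\epsilon$-fraction of the $n$ samples is corrupted arbitrarily. With $\mathrm{poly}(k,\log d)$ samples, earlier guarantees lose a factor $\sqrt k$ or $k$ in front of $\epsilon$. We give a polynomial time estimator with error

$$O\Big(\epsilon\log\tfrac1\epsilon+k\sqrt{\tfrac{\log d}{n}}+k\sqrt\epsilon\,\big(\tfrac{\log d}{n}\big)^{1/4}\Big).$$

To our knowledge, it is the first estimator in this regime that tolerates a constant fraction of outliers, independent of $k$ and $d$. It is a robust Iterative Hard Thresholding method, in which one semidefinite program detects outliers for all rows jointly. We also determine the minimax rate, $\epsilon+k\sqrt{\log d/n}$, and prove that efficient statistical query algorithms cannot avoid the third term above, up to its logarithmic factor. Thus accuracy $\widetilde O(\epsilon)$ takes about $k^2/\epsilon^2$ samples with unlimited computation, and about $k^4/\epsilon^2$ samples with an efficient algorithm.

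## 1 Introduction

Row sparsity is a standard way to make a large covariance matrix, or its inverse, estimable from few samples. If each row has at most $k$ nonzero entries, then $n$ clean Gaussian samples give operator norm error of order $k\sqrt{\log d/n}$, and this rate is optimal [2, 4, 5]. The operator norm is the natural loss here, because it controls eigenvalues, eigenvectors and the variance of every linear combination of the coordinates. We ask what remains of this theory when an adversary replaces an $\epsilon$-fraction of the samples.

The usual robust methods estimate each entry, or each row, separately. Entrywise error $\epsilon$ gives operator norm error $k\epsilon$. Even the best possible row-wise $\ell_2$ error, $O(\epsilon)$, gives only $\sqrt k\,\epsilon$. For example, let the error matrix be $\epsilon/\sqrt k$ times the adjacency matrix of a $k$-regular graph of large girth. Its rows have norm $\epsilon$, and its small principal submatrices have operator norm at most $2\epsilon$. Yet the whole matrix has operator norm $\sqrt k\,\epsilon$. Such guarantees become vacuous once $\epsilon$ exceeds $1/\sqrt k$.

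One can instead treat the matrix as a single vector and apply robust mean estimation. This removes the factor $\sqrt k$. However, the vector has up to $kd$ nonzero entries, so the sample size becomes polynomial in $d$.

Our goal is a polynomial time estimator whose sample size is logarithmic in $d$, and whose error tends to $\widetilde O(\epsilon)$ with no dependence on $k$.

### 1.1 Related work

**Robust covariance estimation.** Chen, Gao and Ren [6] found minimax rates under Huber contamination for several structured classes. Their estimators are not known to be efficiently computable. Their sparse class confines all correlations to one small block, so it does not contain the row-sparse class. For unstructured matrices, [10] gives dimension-free error in polynomial time, using more than $d^2$ samples. Balakrishnan, Du, Li and Singh [1] treat matrices that differ from the identity in $s$ entries in total, using about $s^2\log d/\epsilon^2$ samples. In our setting $s$ can be $kd$.

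**Robust graphical models.** Loh and Tan [19] and Wang and Gu [21] insert entrywise robust covariance estimates into sparse precision matrix estimators. Their operator norm bounds contain a term of order at least $k\epsilon$. The neighborhood regression method of [17] tolerates $\epsilon$ up to about $1/\sqrt k$. The results of [11, 16] on sparse estimation with unknown covariance give accuracy in sparse directions, or in one regression vector at a time. The example above shows why this does not suffice.

**Robust hard thresholding.** Our starting point is the work of Liu, Shen, Li and Caramanis [18] on sparse regression. They show that Iterative Hard Thresholding (IHT) converges with any robust gradient whose error is a small multiple of the current parameter error, plus a fixed term. They also observe that a one-sided sparse eigenvalue certificate suffices to obtain such a gradient. Row-sparse covariance appears in their work as an assumption on the design, and is never estimated. We use both of their ideas.

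We also borrow the sparse PCA relaxation from [8], its use for reweighting samples from [1], and symmetrization by projection from [22]. Using the current covariance estimate to predict fourth moments is an idea from [10, 7].

**Computational lower bounds.** Our hard instance uses the moment matching method of [12]. Closely related results are the $k^4$ lower bound for sparse means with unknown covariance [11], the $\epsilon^2d^2$ threshold for dense problems [9], and the $\epsilon^2k^2$ threshold for sparse means [3].

### 1.2 Main contributions

- We show that for a symmetric row-sparse matrix, it suffices to control the Frobenius norm of every set of $k$ rows. This involves only $O(k^2)$ entries at a time. Row-wise IHT contracts in this norm, which gives a meta-theorem for operator norm estimation (Theorem 2.1).

- We construct the required robust gradient from a two-level relaxation of sparse PCA. This yields the rate in the abstract for covariance matrices and for well-conditioned precision matrices (Corollary 3.1). The result extends to approximately sparse rows. It uses no sample splitting, no irrepresentability condition, and no bound on the $\ell_1$ norms of the rows.

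- We give an inefficient estimator with the minimax error $O(\epsilon+k\sqrt{\log d/n})$ (Theorem 4.1).

- We prove a statistical query lower bound of order $k\sqrt\epsilon\,n^{-1/4}$ (Theorem 5.1). It matches the remaining term of our upper bound in each of $k$, $\epsilon$ and $n$.

### 1.3 Setup, notation and outline

**Definition 1.1 ($\epsilon$-corrupted samples).** Clean samples $x_1^*,\dots,x_n^*$ are drawn independently from $\mathcal N(0,\Sigma)$. An adversary inspects them and replaces at most $\epsilon n$ of them. We observe the resulting points $x_1,\dots,x_n$.

An unknown mean can be removed by taking normalized differences of pairs of samples, which doubles $\epsilon$.

**Model 1.1.** The target $M^*$ lies in a known convex set $\mathcal K$ of symmetric matrices. There are two cases.

- **(C)** $M^*=\Sigma$ and $\mathcal K=\{0\preceq M\preceq I\}$. In this case we put $\kappa=1$.
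- **(P)** $M^*=\Sigma^{-1}$ and $\mathcal K=\{I\preceq M\preceq\kappa I\}$.

Write $E_a$ for row $a$ of a matrix $E$. For $1\le k\le d$, the distance of $M^*$ from row sparsity is

$$\sigma_k=\max_a\ \min_{\|v\|_0\le k}\|M^*_a-v\|_1 .$$

Thus $\sigma_k=0$ when all rows are $k$-sparse.

**Notation.** Throughout, $d\ge2$, $0<\epsilon\le1/3$, and $\nu\le1/4$ is the failure probability. We put

$$L=\log(d/\nu),\qquad \omega=\sqrt{L/n}.$$

The constants $C$ and $1/c$ are at most polynomial in $\kappa$, and may change between occurrences. In case (C) they are absolute.

For a vector $v$, $\|v\|_{(s)}$ is the $\ell_2$ norm of its $s$ entries of largest magnitude. For a matrix, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm and $\|\cdot\|_*$ is the nuclear norm. We write $\mathrm{sym}(B)=(B+B^\top)/2$. The operator $\mathsf P_s$ keeps the $s$ entries of largest magnitude in each row.

Section 2 gives the meta-theorem, and Section 3 gives the efficient estimator. Sections 4 and 5 treat the statistical and computational limits. All proofs are in the appendices.

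## 2 Row-wise hard thresholding with robust gradients

We measure progress with two norms:

$$\|E\|_{\rm row}=\Big\|\big(\|E_a\|_2\big)_{a}\Big\|_{(k)},\qquad N(E)=\Big\|\Big(\max\big\{\|E_a\|_2,\ \|E_a\|_1/\sqrt k\big\}\Big)_{a}\Big\|_{(k)} .$$

The first is the largest Frobenius norm of $k$ rows of $E$. Always $\|E\|_{\rm row}\le N(E)$. If the rows of $E$ are $s$-sparse with $s\ge k$, then $N(E)\le\sqrt{s/k}\,\|E\|_{\rm row}$.

**Lemma 2.1.** *Every symmetric matrix $E$ satisfies $\|E\|_{\rm op}\le3N(E)$.*

Our iterates $U$ will have sparse rows, but will not be symmetric. We symmetrize them by the convex program

$$\Pi(U)\in\arg\min_{M\in\mathcal K}N(M-U).$$

Since $M^*$ is feasible, Lemma 2.1 gives

$$\|\Pi(U)-M^*\|_{\rm op}\le 3N(\Pi(U)-M^*)\le6N(U-M^*).\tag{1}$$

The gradient associated with a sample $x$ is

$$g(x;U)=U-xx^\top\ \text{ in case (C)},\qquad g(x;U)=Uxx^\top-I\ \text{ in case (P)}.$$

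Its mean under the clean distribution is $G(U)=(U-M^*)S$, where $S=I$ in case (C) and $S=\Sigma$ in case (P). In both cases $\kappa^{-1}I\preceq S\preceq I$.

Put $k'=\lceil32\kappa^2\rceil k$ and $m=k'+2k$. Let $\mathcal A$ be the set of matrices $A$ with $\|A\|_F\le1$ that have at most $k$ nonzero rows, each of them $m$-sparse. The gradient needs to be accurate only in the norm

$$\|E\|_{\mathcal A}=\max_{A\in\mathcal A}\langle A,E\rangle=\Big\|\big(\|E_a\|_{(m)}\big)_a\Big\|_{(k)} .$$

The next definition is a matrix counterpart of the robust sparse gradient estimator of [18].

**Definition 2.1 ($\psi$-RMGE).** A map $\widehat G$ is a robust matrix gradient estimator with accuracy $\psi$ if, for every $U$ with $k'$-sparse rows,

$$\|\widehat G(U)-G(U)\|_{\mathcal A}\le\frac{N(U-M^*)}{24\kappa^2}+\psi .$$

> **Algorithm 1: Robust row-wise IHT**
>
> 1. Set $U^0=0$ and $T=\lceil2\kappa\log(\kappa\sqrt k\,n)\rceil$.
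> 2. For $t=0,\dots,T-1$, set $U^{t+1}=\mathsf P_{k'}\big(U^t-\widehat G(U^t)\big)$.
> 3. Output $\widehat M=\Pi(U^T)$.

### 2.1 Global convergence in operator norm

The following guarantee is deterministic and needs no warm start.

**Theorem 2.1 (Meta-theorem).** *If $\widehat G$ is a $\psi$-RMGE, the output of Algorithm 1 satisfies*

$$\|\widehat M-M^*\|_{\rm op}\le3N(\widehat M-M^*)\le150\kappa^2\,(\psi+\sigma_k+1/n).$$

## 3 Robust matrix estimation in polynomial time

### 3.1 An RMGE from a two-level relaxation

We give each sample one weight, shared by all rows. We would like the weighted second moment of $\langle A,g\rangle$ not to exceed its predicted value for any $A\in\mathcal A$. To test this efficiently, we relax $\mathcal A$.

View a $d^2\times d^2$ matrix $H$ as an array of $d\times d$ blocks $H_{ab}$, one for each pair of rows $a,b$. Let $\mathcal H$ be the set of $H\succeq0$ for which some $d\times d$ matrix $W$ satisfies

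$$W\succeq0,\quad \operatorname{Tr}W\le1,\quad\|W\|_1\le k,\qquad \|H_{ab}\|_*\le W_{ab},\quad\|H_{ab}\|_1\le mW_{ab}\ \ \text{for all }a,b.\tag{2}$$

The first three constraints relax the choice of $k$ rows. The last two relax sparsity within each row. Linear optimization over $\mathcal H$ is a semidefinite program. For a $d\times d$ matrix $E$, put

$$q_H(E)=\operatorname{vec}(E)^\top H\operatorname{vec}(E)=\sum_{a,b}E_aH_{ab}E_b^\top .$$

> **Algorithm 2: Robust gradient at $U$**
>
> 1. Set $\widehat\Sigma=\Pi(U)$ in case (C), and $\widehat\Sigma=\Pi(U)^{-1}$ in case (P).
> 2. Compute the covariance matrix $F$ of $\operatorname{vec}g(x;U)$ under $x\sim\mathcal N(0,\widehat\Sigma)$.
> 3. Among all $w\in[0,1]^n$ with $\sum_iw_i\ge(1-\epsilon)n$, find one minimizing
> $$\lambda(w)=\max_{H\in\mathcal H}\Big\{\frac1n\sum_iw_i\,q_H\big(g(x_i;U)\big)-\langle H,F\rangle\Big\}.$$
> 4. Output $\widehat G(U)=\frac1n\sum_iw_i\,g(x_i;U)$.

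The matrix $F$ has a closed form by Isserlis' formula. The function $\lambda$ is convex, and the semidefinite program supplies its value and a subgradient. The ellipsoid method therefore performs step 3 in polynomial time. We treat convex programs as solved exactly. Additive errors of order $1/n^2$ are absorbed by the bounds below.

### 3.2 Statistical guarantees

Define

$$\psi_0=\epsilon\log(1/\epsilon)+k\omega+k\sqrt{\epsilon\omega}.$$

**Theorem 3.1.** *Suppose we observe $n\ge L^3$ $\epsilon$-corrupted samples from Model 1.1, and $\psi_0\le c$. With probability at least $1-\nu$, Algorithm 2 is a $C\psi_0$-RMGE.*

**Corollary 3.1.** *Suppose we observe $n\ge L^3$ $\epsilon$-corrupted samples from Model 1.1. Algorithms 1 and 2 run in polynomial time, and with probability at least $1-\nu$,*

$$\|\widehat M-M^*\|_{\rm op}\le C\left(\epsilon\log\frac1\epsilon+k\sqrt{\frac Ln}+k\sqrt\epsilon\,\Big(\frac Ln\Big)^{1/4}+\sigma_k\right).$$

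For $k$-sparse rows, $n\gtrsim k^4L/\epsilon^2+L^3$ samples therefore give error $O(\epsilon\log(1/\epsilon))$. Any fixed accuracy is reached with $n\gtrsim(k^2+\epsilon^2k^4)L+L^3$ samples, provided $\epsilon$ is below a constant that is independent of $k$ and $d$.

The bound also covers the weak $\ell_q$ classes of [5]. Suppose the $j$-th largest entry of each row has magnitude at most $(s/j)^{1/q}$, with $s\ge1$ and $0<q<1$. Then $\sigma_k=O_q(s^{1/q}k^{1-1/q})$. If $\mu=\omega+\sqrt{\epsilon\omega}\le1$, the choice $k=\min\{d,\lceil s\mu^{-q}\rceil\}$ gives error $O_{q,\kappa}(\epsilon\log(1/\epsilon)+s\mu^{1-q})$.

*Proof sketch of Theorem 3.1.* Let $R=N(U-M^*)$. By (1), $\widehat\Sigma$ is within $O(R)$ of $\Sigma$ in operator norm. Hence $F$ predicts the second moment of the clean gradients to within $O(R+R^2)$, uniformly over $\mathcal H$. Sampling error and Gaussian tails add $O\big((1+R)^2(k^2\omega+\epsilon\log^2(1/\epsilon))\big)$. A second moment error $\tau$ lets the outliers move the weighted mean by $O(\sqrt{\epsilon\tau})$. This is at most a small multiple of $R$, plus $O(\psi_0)$.

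**Remark 3.1.** Exact Gaussianity is needed only for the near-linear dependence on $\epsilon$. Suppose that $x$ is centered with covariance $\Sigma$, that $x$ is $O(1)$-sub-Gaussian, and that $\operatorname{Var}(x^\top Bx)=O(\|B\|_F^2)$ for all $B$. With $F=0$ in Algorithm 2, Corollary 3.1 holds with $\sqrt\epsilon$ in place of $\epsilon\log(1/\epsilon)$.

## 4 The minimax rate

Without a constraint on running time, both the factor $\log(1/\epsilon)$ and the term $k\sqrt{\epsilon\omega}$ disappear.

**Theorem 4.1.** *Suppose we observe $n$ $\epsilon$-corrupted samples from Model 1.1, with $\sigma_k=0$. There is an estimator such that, with probability at least $1-\nu$,*

$$\|\widehat M-M^*\|_{\rm op}\le C\big(\epsilon+k\sqrt{L/n}\big).$$

Both terms are necessary. The term $\epsilon$ follows from the two-point argument of [6], applied to the variance of one coordinate. The term $k\sqrt{\log d/n}$ is needed even with clean samples [5, 4], in the regime studied there: $d\ge n^\beta$ for some $\beta>1$, and $k=O(\sqrt n/\log^{3/2}d)$. Here $k$, and $\kappa$ in case (P), are at least a suitable constant.

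## 5 A matching statistical query lower bound

A statistical query algorithm accesses a distribution $P$ through the oracle $\mathrm{VSTAT}(n)$ of [13], which models a sample of size $n$. Given $\phi:\mathbb R^d\to[0,1]$ with mean $p$ under $P$, the oracle may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

**Theorem 5.1.** *Let $t\ge1$ be an integer, $d\ge100k^2$ and $n\ge1/\epsilon^2$. Put*

$$\theta=\min\Big\{\frac12,\ \frac{k\sqrt\epsilon}{5t\,n^{1/4}}\Big\}.$$

*Consider an algorithm that estimates either $\Sigma$ or $\Sigma^{-1}$, using at most $(d/2k^2)^{t/2}/(100\sqrt n)$ queries to $\mathrm{VSTAT}(n)$. There are a distribution $P=(1-\epsilon)\mathcal N(0,\Sigma)+\epsilon Q$ and a valid oracle for $P$ such that:*

1. *$\frac12I\preceq\Sigma\preceq I$, and both $\Sigma$ and $\Sigma^{-1}$ have $k$-sparse rows;*
2. *with probability at least $0.9$, the operator norm error of the algorithm exceeds $\theta/4$.*

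Suppose $k\le d^{1/2-\Omega(1)}$ and $n\le d^{O(1)}$. A sufficiently large constant $t$ then covers any given polynomial number of queries, and the error must be $\Omega(\min\{1,k\sqrt\epsilon\,n^{-1/4}\})$. When $n<1/\epsilon^2$, this term is smaller than the clean rate. Together with Section 4, this matches every term of Corollary 3.1 for sparse rows, up to the factors $\log(1/\epsilon)$ and $(\log d)^{1/4}$. The computational lower bound concerns statistical query algorithms, and is not a statement about all polynomial time algorithms.

## A Proofs for the meta-theorem

*Proof of Lemma 2.1.* Let $P$ be the coordinate projection onto $k$ rows that attain $N(E)$, and let $P^\perp=I-P$. Write

$$E=PE+P^\perp EP+P^\perp EP^\perp .$$

The first term has Frobenius norm at most $N(E)$. By the symmetry of $E$, so does the second. Every row outside the chosen set satisfies $\|E_a\|_1/\sqrt k\le N(E)/\sqrt k$. The third term is therefore a symmetric matrix whose absolute row sums are at most $N(E)$, so its operator norm is at most $N(E)$. ∎

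We use the following bound on hard thresholding.

**Lemma A.1 (from Theorem 1 of [20]).** *Let $\beta$ be $s$-sparse, $k'\ge s$ and $\rho=s/k'$. For every vector $z$,*

$$\|\mathsf P_{k'}(z)-\beta\|_2^2\le\Big(1+\frac{\rho+\sqrt{(4+\rho)\rho}}2\Big)\|z-\beta\|_2^2\le(1+\sqrt\rho)^2\|z-\beta\|_2^2 .$$

*Proof of Theorem 2.1.* Let $M^\circ=\mathsf P_{2k}(M^*)$. Each row of $M^*-M^\circ$ has $\ell_1$ norm at most $\sigma_k$ and entries of magnitude at most $\sigma_k/k$. Its $\ell_2$ norm is thus at most $\sigma_k/\sqrt k$, and $N(M^*-M^\circ)\le\sigma_k$.

Put $r_t=\|U^t-M^\circ\|_{\rm row}$. The rows of $U^t-M^\circ$ are $m$-sparse, and $m\le35\kappa^2k$. Hence

$$N(U^t-M^*)\le6\kappa r_t+\sigma_k.\tag{3}$$

Let $Z=U^t-\widehat G(U^t)$ and $E=\widehat G(U^t)-G(U^t)$. Then

$$Z-M^\circ=(U^t-M^\circ)(I-S)+(M^*-M^\circ)S-E .$$

Fix a row $a$, and let $\Omega$ be the union of the supports of $U_a^{t+1}$ and $M_a^\circ$. It has at most $m$ elements, and $U_a^{t+1}$ is also a hard thresholding of $Z_a$ restricted to $\Omega$. Apply Lemma A.1 to this restriction, with $s=2k$:

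$$\|U^{t+1}_a-M^\circ_a\|_2\le\Big(1+\frac1{4\kappa}\Big)\Big[\Big(1-\frac1\kappa\Big)\|U^t_a-M^\circ_a\|_2+\|M_a^*-M_a^\circ\|_2+\|E_a\|_{(m)}\Big].$$

Now take the norm $\|\cdot\|_{(k)}$ over $a$. By Definition 2.1 and (3), $\|E\|_{\mathcal A}\le r_t/(4\kappa)+\sigma_k/24+\psi$. Therefore

$$r_{t+1}\le\Big(1-\frac1{2\kappa}\Big)r_t+2(\sigma_k+\psi).$$

Since $r_0\le\kappa\sqrt k$, our choice of $T$ gives $r_T\le1/n+4\kappa(\sigma_k+\psi)$. The theorem follows from (1) and (3). ∎

## B Proofs for the robust gradient estimator

### B.1 Properties of the relaxation

**Lemma B.1.**

1. *If $A\in\mathcal A$, then $\operatorname{vec}(A)\operatorname{vec}(A)^\top\in\mathcal H$.*
2. *If $H$ and $W$ satisfy (2), then $\operatorname{Tr}H\le1$, and $v^\top Wv\le4\|v\|_{(k)}^2$ for every $v\in\mathbb R^d$.*
3. *If $H\in\mathcal H$, then $q_H(E)\le4\|E\|_{\rm row}^2$ for every $E$.*

*Proof.* For part 1, take $W=\alpha\alpha^\top$, where $\alpha_a=\|A_a\|_2$. The vector $\alpha$ is $k$-sparse and has norm at most 1. The block $H_{ab}=A_a^\top A_b$ has nuclear norm $\alpha_a\alpha_b$, and $\ell_1$ norm at most $m\alpha_a\alpha_b$.

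For part 2, $\operatorname{Tr}H\le\sum_aW_{aa}\le1$. Split $v=v'+v''$, where $v'$ holds the $k$ largest entries. Since $W\succeq0$,

$$v^\top Wv\le2\operatorname{Tr}(W)\|v'\|_2^2+2\|W\|_1\|v''\|_\infty^2\le4\|v\|_{(k)}^2 .$$

For part 3, use $q_H(E)\le\sum_{a,b}W_{ab}\|E_a\|_2\|E_b\|_2$ and part 2. ∎

### B.2 From second moments to the mean

Fix $U$, and write $g_i=g(x_i;U)$ and $g_i^*=g(x_i^*;U)$. The following is a version of the usual stability argument [10, 1].

**Lemma B.2.** *Suppose that, for every $H\in\mathcal H$ and every $u\in[0,1]^n$ with $\sum_iu_i\le2\epsilon n$,*

$$\Big|\frac1n\sum_iq_H(g_i^*)-\langle H,F\rangle\Big|\le\tau,\qquad\frac1n\sum_iu_i\,q_H(g_i^*)\le\tau.\tag{4}$$

*Then $\big\|\widehat G(U)-\frac1n\sum_ig_i^*\big\|_{\mathcal A}\le4\sqrt{\epsilon\tau}$.*

*Proof.* Let $\mathcal I$ be the set of corrupted indices. The indicator of its complement is a feasible weight vector. Since $q_H\ge0$, the first condition in (4) bounds its objective value by $\tau$. Hence the minimizer $w$ satisfies $\lambda(w)\le\tau$.

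Put $u_i=1$ for $i\in\mathcal I$, and $u_i=1-w_i$ otherwise. Then $\sum_iu_i\le2\epsilon n$. For every $H\in\mathcal H$,

$$\frac1n\sum_{i\in\mathcal I}w_i\,q_H(g_i)\le\tau+\langle H,F\rangle-\frac1n\sum_i(1-u_i)\,q_H(g_i^*)\le3\tau .$$

Moreover,

$$\widehat G(U)-\frac1n\sum_ig_i^*=\frac1n\sum_{i\in\mathcal I}w_ig_i-\frac1n\sum_iu_ig_i^* .$$

Take the inner product with $A\in\mathcal A$, and choose $H=\operatorname{vec}(A)\operatorname{vec}(A)^\top$. By Cauchy–Schwarz, the two terms contribute at most $\sqrt{3\epsilon\tau}$ and $\sqrt{2\epsilon\tau}$. ∎

### B.3 Moments of the clean gradients

Let $\xi=x$ in case (C), and $\xi=(x,M^*x/\kappa)$ in case (P). Every coordinate of $\xi$ is a centered Gaussian of variance at most 1. For a polynomial $p$ in $\xi$, let $|p|$ be the smallest sum of absolute coefficients over its representations of degree at most 4.

**Lemma B.3.** *Let $U$ be any matrix, $R=N(U-M^*)$, and $g=g(x;U)$ with $x\sim\mathcal N(0,\Sigma)$. For all $H\in\mathcal H$ and $A\in\mathcal A$,*

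$$\mathbb E\,q_H(g)\le C_1(1+R)^2,\qquad\big|\mathbb E\,q_H(g)-\langle H,F\rangle\big|\le C(R+R^2).\tag{5}$$

*As polynomials in $\xi$, the functions $q_H(g)$ and $\langle A,g\rangle$ satisfy*

$$|q_H(g)|\le C_2k^2(1+R)^2,\qquad|\langle A,g\rangle|\le Ck(1+R).\tag{6}$$

*Proof.* Put $D=U-M^*$. Let $V=I$ in case (C) and $V=U$ in case (P). Write $H=\sum_l\operatorname{vec}(A^l)\operatorname{vec}(A^l)^\top$, where the matrices $A^l$ need not be sparse. Up to a sign and an additive constant, $\langle A^l,g\rangle$ equals $x^\top B^lx$, where $B^l=\mathrm{sym}(V^\top A^l)$.

By Lemma B.1, $\sum_l\|A^l\|_F^2\le1$, and

$$\sum_l\|D^\top A^l\|_F^2=\sum_{a,b}\langle D_a,D_b\rangle\operatorname{Tr}H_{ab}\le\sum_{a,b}W_{ab}\|D_a\|_2\|D_b\|_2\le4R^2 .$$

In both cases it follows that $\sum_l\|B^l\|_F^2\le2\kappa^2+8R^2$. The variance formula for Gaussian quadratic forms gives

$$\mathbb E\,q_H(g)=2\sum_l\operatorname{Tr}\big((B^l\Sigma)^2\big)+q_H(G(U)),\qquad\langle H,F\rangle=2\sum_l\operatorname{Tr}\big((B^l\widehat\Sigma)^2\big).$$

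By Lemma B.1, $q_H(G(U))\le4\|DS\|_{\rm row}^2\le4R^2$. This proves the first bound in (5).

Both $\Sigma$ and $\widehat\Sigma$ lie between $0$ and $I$. By (1),

$$\|\widehat\Sigma-\Sigma\|_{\rm op}\le\min\{1,6R\}.$$

In case (P) this uses the identity $\widehat\Sigma-\Sigma=\widehat\Sigma(M^*-\Pi(U))\Sigma$. Also, for symmetric $B$,

$$\big|\operatorname{Tr}((B\Sigma)^2)-\operatorname{Tr}((B\widehat\Sigma)^2)\big|\le2\|B\|_F^2\,\|\widehat\Sigma-\Sigma\|_{\rm op}.$$

Summing over $l$ proves the second bound in (5).

For (6), put $v_a=\kappa+1+\|D_a\|_1$. In case (P), the entries of $g$ are

$$g_{aj}=(M^*x)_ax_j+(Dx)_ax_j-\mathbf 1\{a=j\}.$$

In case (C) they are $g_{aj}=M^*_{aj}+D_{aj}-x_ax_j$. In both cases, the polynomial $g_{aj}$ has a quadratic representation with coefficient sum at most $v_a$. By the definition of $N$, $\|v\|_{(k)}\le\sqrt k\,(\kappa+1+R)$. Hence

$$|q_H(g)|\le\sum_{a,b}\|H_{ab}\|_1v_av_b\le4m\|v\|_{(k)}^2,\qquad|\langle A,g\rangle|\le\sum_a\|A_a\|_1v_a\le\sqrt m\,\|v\|_{(k)}.$$

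Since $m\le35\kappa^2k$, this proves (6). ∎

### B.4 Uniform concentration

Let $\mathbb E_n$ denote the average over the clean samples.

**Lemma B.4.** *Let $n\ge L^3$, and let $\varphi$ be a fixed 1-Lipschitz function with $\varphi(0)=0$. With probability at least $1-\nu/2$,*

$$\sup_{|p|\le1}\big|(\mathbb E_n-\mathbb E)\,\varphi(p(\xi))\big|\le C\omega ,$$

*where $p$ ranges over polynomials of degree at most 4.*

*Proof.* Call the supremum $Y$. In this proof, $\|\cdot\|_s$ denotes the $s$-th moment norm of a random variable. Let $\eta_i$ be independent random signs. Symmetrization and the contraction inequality [15, Theorem 4.12] give

$$\|Y\|_L\le\frac4n\Big\|\max_f\Big|\sum_i\eta_if(\xi_i)\Big|\Big\|_L\le\frac Cn\max_f\Big\|\sum_i\eta_if(\xi_i)\Big\|_L .$$

Here $f$ ranges over the at most $(2d+1)^4$ monomials of degree at most 4, and the second step uses $L\ge\log d$.

Latała's inequality [14, Corollary 2] states that, for i.i.d. symmetric variables $X_i$ and $2\le L\le n$,

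$$\Big\|\sum_iX_i\Big\|_L\le C\sup_{2\le s\le L}\frac Ls\Big(\frac nL\Big)^{1/s}\|X_1\|_s .$$

By Hölder's inequality, $\|f(\xi)\|_s\le Cs^2$. The logarithm of $s(n/L)^{1/s}$ is convex in $1/s$, so its maximum is attained at $s=2$ or $s=L$. Since $n/L\ge L^2$, both values are at most $3\sqrt{n/L}$. Thus $\|Y\|_L\le C\omega$. Markov's inequality gives $\Pr(Y>e^2\|Y\|_L)\le e^{-2L}\le\nu/2$. ∎

### B.5 Proofs of Theorem 3.1 and Corollary 3.1

*Proof of Theorem 3.1.* Put $j=\lceil\log(1/\epsilon)\rceil$ and $\Lambda=4eC_1j^2$. Apply Lemma B.4 to

$$\varphi(z)=z\qquad\text{and}\qquad\varphi(z)=\big(z-\Lambda/(C_2k^2)\big)_+ .$$

Both conclusions hold with probability at least $1-\nu$. This event depends neither on $U$ nor on the corruptions. We work on it for the rest of the proof.

Fix $U$ and $H\in\mathcal H$, and let $R=N(U-M^*)$. Put $p=q_H(g)/(1+R)^2$. By Lemma B.3, $|p|\le C_2k^2$ and $\mathbb Ep\le C_1$. Therefore

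$$\big|\mathbb E_nq_H(g)-\langle H,F\rangle\big|\le C(1+R)^2k^2\omega+C(R+R^2).$$

The polynomial $p$ is a sum of squares of quadratics. Minkowski's inequality and Gaussian hypercontractivity give $(\mathbb Ep^j)^{1/j}\le(2j-1)^2\,\mathbb Ep\le\Lambda/e$. Hence

$$\mathbb E(p-\Lambda)_+\le\frac{\mathbb Ep^j}{\Lambda^{j-1}}\le\epsilon\Lambda .$$

For $u\in[0,1]^n$ with $\sum_iu_i\le2\epsilon n$, we obtain

$$\frac1n\sum_iu_i\,p(\xi_i)\le2\epsilon\Lambda+\mathbb E_n(p-\Lambda)_+\le3\epsilon\Lambda+Ck^2\omega .$$

Thus (4) holds with

$$\tau=C\Big[(1+R)^2\big(\epsilon\log^2(1/\epsilon)+k^2\omega\big)+R+R^2\Big].$$

By (6) and Lemma B.4, we also have $\|\mathbb E_ng-G(U)\|_{\mathcal A}\le Ck(1+R)\omega$. Combining this with Lemma B.2,

$$\|\widehat G(U)-G(U)\|_{\mathcal A}\le C\big[\psi_0+(\psi_0+\sqrt\epsilon)R+\sqrt{\epsilon R}\big].$$

Since $\epsilon\le\psi_0\le c$, the middle term contributes at most $R/(48\kappa^2)$ when $c$ is small enough. For the last term, $C\sqrt{\epsilon R}\le R/(48\kappa^2)+12C^2\kappa^2\epsilon$. This is the bound required by Definition 2.1. ∎

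*Proof of Corollary 3.1.* If $\psi_0\le c$, combine Theorems 2.1 and 3.1, and note that $1/n\le\psi_0$. Otherwise the claim is immediate, because $\widehat M$ and $M^*$ both lie in $\mathcal K$, which has diameter at most $\kappa$. The algorithm solves $O(T)$ convex programs of polynomial size. ∎

*Proof of Remark 3.1.* The first bound in (5) uses only the variance bound for quadratic forms. The bounds (6) are algebraic, and Lemma B.4 uses only that the coordinates of $\xi$ are sub-Gaussian. With $F=0$, both conditions in (4) therefore hold with $\tau=C(1+R)^2(1+k^2\omega)$. Lemma B.2 then gives a gradient error of at most $C(1+R)(\sqrt\epsilon+k\omega+k\sqrt{\epsilon\omega})$, and we conclude as above. ∎

## C Proof of the minimax upper bound

*Proof of Theorem 4.1.* We use a minimum distance estimator based on characteristic functions of quadratic forms.

**The estimator.** Let $\mathcal B$ be the set of matrices $\mathrm{sym}\big(\sum_{a=1}^ku_av_a^\top\big)$, where all $u_a$ and $v_a$ are $2k$-sparse vectors of norm at most 1. For $M\in\mathcal K$, put

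$$\Phi_M(B)=\mathbb E\,e^{\mathrm i\,x^\top Bx},$$

where $x$ is the centered Gaussian with covariance $M$ in case (C), and $M^{-1}$ in case (P). Among the $M\in\mathcal K$ with $k$-sparse rows, let $\widehat M$ minimize

$$\sup_{B\in\mathcal B}\Big|\frac1n\sum_{j=1}^ne^{\mathrm i\,x_j^\top Bx_j}-\Phi_M(B)\Big| .$$

**Uniform convergence.** For $\gamma\le1$, the set $\mathcal B$ has a Frobenius $2k\gamma$-net of size at most $(3d/\gamma)^{4k^2}$. The functions $e^{\mathrm ix^\top Bx}$ are bounded by 1, and are $\|x\|_2^2$-Lipschitz in $B$. Put $\zeta=1+(\mathbb E_n\|x\|_2^4)^{1/2}$, so that $\mathbb E\zeta\le3d$. The empirical $L^2$ metric entropy of these functions at scale $s\le1$ is at most $4k^2\log(6kd\zeta/s)$.

Dudley's bound and the bounded differences inequality now bound their uniform deviation on the clean sample by $Ck\omega$, with probability at least $1-\nu$. Corruption adds at most $2\epsilon$. With $\eta=2\epsilon+Ck\omega$, we obtain

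$$\sup_{B\in\mathcal B}\big|\Phi_{\widehat M}(B)-\Phi_{M^*}(B)\big|\le2\eta.\tag{7}$$

We may assume $\eta<1/8$, since otherwise the theorem is trivial.

**A separating test.** Put $D=\widehat M-M^*$ and $r=\|D\|_{\rm row}$, and suppose $r>0$. Let $\Sigma'$ be the covariance matrix corresponding to $\widehat M$. The rows of $D$ are $2k$-sparse, so Lemma 2.1 gives

$$\|\Sigma'-\Sigma\|_{\rm op}\le\|D\|_{\rm op}\le5r .$$

Let $A$ be $D/r$ restricted to its $k$ rows of largest norm. Let $V=I$ in case (C), and $V=\widehat M$ in case (P). Put $B=\mathrm{sym}(V^\top A)/\kappa$. Then $\|B\|_F\le1$, and $tB\in\mathcal B$ for all $t\in[0,1]$.

The number $\mu=\langle B,\Sigma-\Sigma'\rangle$ equals $-r$ in case (C). In case (P) it equals $\langle A,D\Sigma\rangle/\kappa$, which is at least $r/\kappa^2$. In both cases $|\mu|\ge r/\kappa^2$.

**Comparing characteristic functions.** For $0\le t\le1/4$, expand $\Phi_{M^*}(tB)=\det(I-2\mathrm itB\Sigma)^{-1/2}$, and do the same for $\widehat M$. This gives

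$$\frac{\Phi_{M^*}(tB)}{\Phi_{\widehat M}(tB)}=e^{\mathrm it\mu+z},\qquad z=\sum_{j\ge2}\frac{(2\mathrm it)^j}{2j}\Big[\operatorname{Tr}\big((B\Sigma)^j\big)-\operatorname{Tr}\big((B\Sigma')^j\big)\Big].$$

Each bracket telescopes into $j$ terms. Every term contains one factor $\Sigma-\Sigma'$ and at least two factors $B$, so it has magnitude at most $5r$. Hence $|z|\le20rt^2\le20\kappa^2|\mu|t^2$.

Choose $t=\min\{1/(200\kappa^2),\,1/|\mu|\}$. Then $t|\mu|\le1$ and $|z|\le t|\mu|/10$, so $|e^{\mathrm it\mu+z}-1|\ge t|\mu|/2$. If $\lambda_a$ are the eigenvalues of $\Sigma'^{1/2}B\Sigma'^{1/2}$, then

$$|\Phi_{\widehat M}(tB)|=\prod_a(1+4t^2\lambda_a^2)^{-1/4}\ge e^{-t^2}\ge\tfrac12 .$$

By (7), $t|\mu|\le8\eta<1$. This forces $t=1/(200\kappa^2)$. Therefore $\|D\|_{\rm op}\le5\kappa^2|\mu|\le8000\kappa^4\eta$. ∎

## D Proof of the statistical query lower bound

### D.1 The hard instances

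Put $b^2=\theta/\epsilon$. Since $n\epsilon^2\ge1$, we have $b^2\le k/(5t)$. Let $X$ have the distribution

$$(1-\epsilon)\,\mathcal N(0,1-\theta)+\tfrac\epsilon2\,\mathcal N(b,1-\theta)+\tfrac\epsilon2\,\mathcal N(-b,1-\theta).$$

Let $v$ be the indicator of a uniformly random $k$-subset of $[d]$, divided by $\sqrt k$. Let $P_v$ be distributed as $X$ along $v$, and as an independent standard Gaussian on $v^\perp$. Then $P_v$ has the form $(1-\epsilon)\mathcal N(0,\Sigma_v)+\epsilon Q_v$, where

$$\Sigma_v=I-\theta vv^\top,\qquad\Sigma_v^{-1}=I+\frac\theta{1-\theta}vv^\top .$$

These matrices satisfy part 1 of the theorem. Put $P_0=\mathcal N(0,I)$ and $\ell_v=dP_v/dP_0$, and define

$$\chi(v,v')=\mathbb E_{P_0}[\ell_v\ell_{v'}]-1 .$$

**Lemma D.1.** *If the supports of $v$ and $v'$ share $j$ elements, then $0\le\chi(v,v')\le2^{j+1}$. If moreover $j\le t$, then $\chi(v,v')\le1/(4n)$.*

*Proof.* Put $\rho=\langle v,v'\rangle=j/k$. Let $h_l$ be the orthonormal Hermite polynomials, and $a_l=\mathbb Eh_l(X)$. Then $\chi(v,v')=\sum_{l\ge1}a_l^2\rho^l\ge0$.

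The mean of $h_l$ under $\mathcal N(y,1-\theta)$ is $\theta^{l/2}h_l(y/\sqrt\theta)$. By Mehler's formula, $1+\chi(v,v')$ is therefore an average, over $y,y'\in\{0,\pm b\}$, of

$$\frac1{\sqrt{1-\theta^2\rho^2}}\exp\left(\frac{\rho yy'-\theta\rho^2(y^2+y'^2)/2}{1-\theta^2\rho^2}\right).$$

Each such term is at most $2e^{2\rho b^2}\le2e^{2j/5}\le2^{j+1}$. This proves the first claim.

For the second claim, use the generating function

$$\sum_l\frac{a_lz^l}{\sqrt{l!}}=\mathbb E\,e^{zX-z^2/2}=e^{-\theta z^2/2}\big(1+\epsilon(\cosh bz-1)\big).$$

The odd coefficients vanish, and $a_2=0$ because $\epsilon b^2=\theta$. The coefficients of $\cosh bz$ are bounded by those of $e^{b^2z^2/2}$. So for $l\ge1$, the coefficient of $z^{2l}$ has magnitude at most

$$\frac{(\theta/2)^l+\epsilon\big((\theta+b^2)/2\big)^l}{l!}\le\frac{2\epsilon b^{2l}}{l!}.$$

It follows that $a_{2l}^2\le4\epsilon^2(2b^2)^{2l}$. If $j\le t$, then $2b^2\rho\le2/5$, and

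$$\chi(v,v')\le4\epsilon^2\sum_{l\ge2}(2b^2\rho)^{2l}\le\frac{80\,\theta^4t^4}{\epsilon^2k^4}\le\frac{80}{625\,n}\le\frac1{4n}.\qquad∎$$

### D.2 Proof of Theorem 5.1

Put $\gamma=2k^2/d$. Two independent random supports share at least $j$ elements with probability at most $(k^2/d)^j$. By Lemma D.1, for independent $v$ and $v'$,

$$\mathbb E\big[\chi(v,v')\,\mathbf 1\{\text{overlap}>t\}\big]\le2\sum_{j>t}\gamma^j\le2\gamma^t.\tag{8}$$

**One query.** Fix a query $\phi$, with mean $p_0$ under $P_0$ and mean $p_v$ under $P_v$. Call $v$ *exposed* if $p_0$ is not a valid answer for $P_v$. For such $v$, the gap $\Delta=|p_v-p_0|$ exceeds both $1/n$ and $\sqrt{p_v(1-p_v)/n}$. Hence

$$\operatorname{Var}_{P_0}\phi\le p_0(1-p_0)\le p_v(1-p_v)+\Delta\le2n\Delta^2 .$$

Let $\mathcal V$ be the set of exposed $v$ with $p_v>p_0$, and suppose it has probability $\pi>0$. Average the identity

$$p_v-p_0=\mathbb E_{P_0}[(\phi-p_0)(\ell_v-1)]$$

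over $v\in\mathcal V$, and apply Cauchy–Schwarz. With Lemma D.1 and (8), this gives

$$\frac1{2n}\le\mathbb E\big[\chi(v,v')\mid v,v'\in\mathcal V\big]\le\frac1{4n}+\frac{2\gamma^t}{\pi^2}.$$

Thus $\pi\le3\sqrt n\,\gamma^{t/2}$. The same bound holds when $p_v<p_0$. So a fixed query exposes $v$ with probability at most $6\sqrt n\,\gamma^{t/2}$.

**All queries.** Let the oracle return $p_0$ whenever this answer is valid, and $p_v$ otherwise. Fix the internal randomness of the algorithm, and consider the run in which every answer is the mean under $P_0$. Its queries and its output do not depend on $v$. By the bound on the number of queries, the actual run agrees with this run except with probability $0.06$.

If $v$ and $v'$ have disjoint supports, their target matrices are at distance at least $\theta$. So all $v$ whose target is within $\theta/4$ of the fixed output have supports that meet one fixed $k$-set. This event has probability at most $k^2/d\le0.01$.

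The success probability, averaged over $v$ and the internal randomness, is therefore at most $0.07$. Some $v$ then satisfies part 2 of the theorem. ∎
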